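\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\LARGE \bf Randomized Strategies for Escaping from a Convex Detection Region with a Speed Margin and a Bounded Number of Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot must leave the convex detection region of an omnidirectional pursuer before a deadline, but it can rarely measure where the pursuer is. Suppose that a fully informed robot could escape even if the pursuer were $1+\eps$ times faster. We prove that a randomized robot then escapes by the same deadline, with probability at least $1-\eta$, using $O(\eps^{-1}\log(2/\eta))$ observations. The robot knows the initial configuration, and its observations are exact and go unnoticed by the pursuer. The implied constant depends only on the dimension of the pursuer's space. It does not depend on the robot's dynamics, the obstacles that restrict the robot, the deadline, or the size and shape of the region. The bound has the optimal order, already for a circular region and a Differential Drive Robot restricted to finitely many timed routes. We also show that no such uniform bound exists for deterministic robots, or against two cooperating pursuers.
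\end{abstract}

\section{INTRODUCTION}

Escaping from the sensor footprint of an aerial vehicle is usually modeled as a differential game in which both players know the state at all times. For the robot on the ground this is a strong assumption, since locating the vehicle may be much harder than being seen by it. In some obstacle-free games the difficulty disappears, because the robot can commit to a route at the start. In general, however, an escape rests on a long sequence of threats, and the robot must find out which one the pursuer has left unguarded. One would expect the number of observations to grow with the number of threats. In this work, we show that it does not. Against one omnidirectional pursuer with a convex detection region, a randomized evader with any fixed speed margin needs only a bounded number of passive observations, whatever its dynamics and environment. We determine the worst-case number up to a factor that depends on the dimension.

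\section{RELATED WORK}

Surveillance-evasion games go back to \cite{LB} and earlier, and games with incomplete information were put forward as a main challenge by Isaacs \cite[Ch.~12]{Isaacs}. We discuss the works closest to ours.

Our starting point is \cite{Ruiz}, where a Differential Drive Robot (DDR) escapes from a slower circular region in the empty plane. A similar game with a Dubins car is studied in \cite{Braun}. Both assume perfect information and treat one vehicle. We keep the pursuer of \cite{Ruiz}, but allow any evader and any convex region, and we limit the evader's information. Cooperation among pursuers, proposed as future work in \cite{Ruiz}, is treated in \cite{Rubio} for two disks and an omnidirectional evader in the empty plane. There, the evader needs no observations during the play. We show that with restricted routes it may need arbitrarily many. Intermittent sensing has been studied for a pursuer with simple motion \cite{Aleem,Maity} and for linear-quadratic games \cite{Huang,Maity2}. Those analyses use the particular dynamics, and their observation counts depend on the data of the game. To our knowledge, no bound that is uniform over vehicles, environments and deadlines was known.

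Our main external tool is the finiteness principle for Lipschitz selections of Fefferman and Shvartsman \cite{FS}, proved in the plane in \cite{Sh02}. It loses a constant factor in the Lipschitz bound, so by itself it only handles a pursuer that is slower by that factor (Lemma~\ref{lem:finish}). Most of our work goes into replacing this factor by $1+\eps$. Lemma~\ref{lem:ell} is related to the central Lipschitz selectors of \cite{Sh04}. We also borrow the splitting of probability vectors from repeated games \cite{AM}, and the idea of sampling one term of a telescoping sum from unbiased simulation \cite{RG}.

This paper contributes 1) a uniform upper bound on the number of observations for a randomized evader with a speed margin (Theorem~\ref{thm:main}), 2) a matching lower bound, which also shows that the margin and the randomization are needed (Theorem~\ref{thm:lower}), and 3) a proof that no uniform bound exists against two pursuers (Theorem~\ref{thm:two}).

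\section{PROBLEM FORMULATION}

Fix a deadline $T>0$. The {\em evader} follows a trajectory $\omega$ from a given nonempty set $\mathcal E$ of continuous maps from $[0,T]$ to a metric state space, all with the same initial state. Nothing else is assumed about $\mathcal E$. It may encode nonholonomic constraints, acceleration bounds, one-way roads and moving obstacles.

The {\em pursuer} is a point $p(t)\in\R^d$ that starts at $p_0$ and moves freely with speed at most $v>0$. It detects the evader when $p(t)\in\mathcal D(t,\omega(t))$, where each $\mathcal D(t,e)$ is a given closed convex set. The evader {\em escapes} if this fails at some $t\le T$. In \cite{Ruiz}, $d=2$ and $\mathcal D$ is the disk of radius $r_d$ about the DDR.

A pursuer's strategy assigns a path $p$ to each $\omega$, so that $p(t)$ depends only on $\omega|_{[0,t]}$. It {\em holds} the evader if no $\omega\in\mathcal E$ escapes. The game has {\em margin} $\eps$ if no strategy with speed $(1+\eps)v$ holds the evader. In particular, this is so if an evader that may observe at will can force an escape from that faster pursuer.

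An evader {\em with $k$ observations} knows $\mathcal E,\mathcal D,p_0$ and $v$, can randomize privately, and selects its trajectory as time passes. At no more than $k$ instants, chosen adaptively, it learns $p(t)$. The pursuer knows the evader's strategy and sees its trajectory, but it does not see the random choices or the observation instants.

\begin{theorem}\label{thm:main}
For each $d$ there is a constant $C_d$ with the following property. If a game has margin $\eps\in(0,1]$ and $\eta\in(0,1)$, then there is an evader with at most
\[
C_d\,\eps^{-1}\ln(2/\eta)
\]
observations that escapes with probability at least $1-\eta$ from every pursuer's strategy of speed $v$.
\end{theorem}

Randomized pursuers are covered by conditioning. To read the theorem in terms of minimum time, let $T^*(v)$ be the supremum of the deadlines up to which speed $v$ can hold the evader. No evader can guarantee an escape before $T^*(v)$. Ours meets any prescribed deadline greater than $T^*((1+\eps)v)$ with probability at least $1-\eta$.

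We first pass to a reduced space, which is a finite tree. Scale so that $v=1$, and let $B$ be the closed unit ball. The symbols $c,C$ denote positive constants that depend only on $d$. A {\em selection} of a family of sets $H(w)$ is a map with $f(w)\in H(w)$ for all $w$.

A {\em history} is a restriction $w=\omega|_{[0,t_w]}$. We write $x\preceq w$ if $w$ extends $x$, and $x\wedge w$ for the longest common initial part. The histories form a tree with metric $t_x+t_w-2t_{x\wedge w}$. A pursuer's strategy of speed $s$ is exactly an $s$-Lipschitz map on this tree with value $p_0$ at the root. Throughout, $X$ denotes the actual strategy, which is 1-Lipschitz and unknown to the evader. An observation at $w$ reveals $X(w)$. Put
\[
F^0(w)=\mathcal D(t_w,\omega(t_w))\cap(p_0+t_wB).
\]
The evader escapes if it reaches $w$ with $X(w)\notin F^0(w)$. We may therefore assume that all these sets are nonempty.

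By the margin, $F^0$ has no $(1+\eps)$-Lipschitz selection. By Tychonoff's theorem, the same is true on some finite set of histories. Adding the root and all meets, we obtain a finite tree $\T$. By compactness there is $\delta>0$ such that
\begin{equation}\label{eq:infeasible}
F:=F^0+\delta B\ \text{ has no $(1+\eps)$-Lipschitz selection}
\end{equation}
on $\T$. Finally, we insert intermediate histories as nodes until every edge is shorter than $c_*\delta$, where $c_*=c_*(d)$ is fixed after Lemma~\ref{lem:ell}. This preserves (\ref{eq:infeasible}). The parent of $w$ is $w^-$, the length of the edge between them is $\ell_w$, and the subtree rooted at $w$ is $\T_w$. The evader will move only in $\T$.

\section{TERMINAL CONDITIONS}

We begin with the configurations from which a few observations end the game with certainty. We use the following result \cite[Thm.~1.1]{FS}.

\medskip\noindent{\bf Finiteness principle.} {\em For each $m$ there is $\gamma(m)\ge1$ such that the following holds. Let $H$ assign nonempty compact convex subsets of $\R^m$ to the points of a metric space. If the restriction of $H$ to every set of at most $2^m$ points has an $s$-Lipschitz selection, then $H$ has a $\gamma(m)s$-Lipschitz selection.}\medskip

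Write $\gamma=\gamma(d)$ and $N=2^d$.

\begin{lemma}\label{lem:finish}
Let $H$ be $F$ or $F^0$. Suppose that the evader is at $z$ and knows $X(z)$, and that no $\gamma$-Lipschitz selection of $H$ on $\T_z$ has the value $X(z)$ at $z$. Then it escapes surely with at most $2N$ more observations.
\end{lemma}

\pf Assume $X(z)\in H(z)$, as otherwise it has escaped. Apply the finiteness principle with $H(z)$ replaced by $\{X(z)\}$. We obtain a set $\mathcal S\subset\T_z$ of at most $N$ nodes such that $w=z$ has the following property: no 1-Lipschitz map on $\T_w$ with value $X(w)$ at $w$ selects $H$ on $\mathcal S\cap\T_w$.

Suppose $w$ has this property and $X(w)\in H(w)$. Maps on different branches out of $w$ can be glued, so the constraints of a single branch already cannot be met from $X(w)$. The evader follows that branch to the next node $w'$ that lies in $\mathcal S$ or is a meet of nodes of $\mathcal S$, and observes. Since $X$ is 1-Lipschitz between $w$ and $w'$, the node $w'$ has the property too. There are at most $2N$ such nodes, so the process ends with $X(w)\notin H(w)$. \epf

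If $F^0$ has no $\gamma$-Lipschitz selection on $\T$, Lemma~\ref{lem:finish} at the root proves Theorem~\ref{thm:main}. From now on, let $f_*$ be such a selection. We describe the room left to the pursuer by a Lipschitz family of ellipsoids.

\begin{lemma}\label{lem:ell}
There are $C$-Lipschitz maps $w\mapsto g(w)\in\R^d$ and $w\mapsto A_w$ on $\T$, with $A_w$ symmetric and with all its eigenvalues at least $c\delta$, such that $g(w)+A_wB\subset F(w)$. Moreover, every $2\gamma^2$-Lipschitz selection $f$ of $F^+(w):=F(w)+A_wB$ satisfies
\begin{equation}\label{eq:central}
|A_w^{-1}(f(w)-g(w))|\le M_0\quad\text{for all }w,
\end{equation}
where $M_0\ge1$ depends only on $d$.
\end{lemma}

\pf Let $\Gamma(w)$ be the set of values at $w$ of the $2\gamma$-Lipschitz selections of $F$. It is compact and convex, and contains $f_*(w)+\delta B$. Let $\mathcal H(w)$ be the set of pairs $(g,A)$, with $A$ symmetric positive definite, such that
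\[
g+AB\subset\Gamma(w),\qquad \det A\ge c_0\operatorname{vol}\Gamma(w).
\]
Since $\log\det$ is concave, this is a compact convex subset of a space of dimension $d'=d+d(d+1)/2$.

Take at most $2^{d'}$ nodes. For each of them choose $d+1$ of these selections whose values there span a largest simplex in $\Gamma(w)$. That simplex has volume at least $c\operatorname{vol}\Gamma(w)$. Let $f_1,\dots,f_m$ be all the chosen selections, so $m\le C$. Let $g$ be their average, and let $W$ be the matrix with columns $(f_i-g)/(2m)$. For $|h|\le1$, the map $g+Wh$ is a convex combination of the $f_i$. Thus $A=(WW^\top)^{1/2}$ satisfies $g+AB\subset\Gamma$. Also $g+2mAB$ contains every $f_i$, so $(g,A)\in\mathcal H$ at the chosen nodes if $c_0=c_0(d)$ is small. The map $W\mapsto(WW^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm \cite{AY}, so this selection is $C$-Lipschitz. The finiteness principle now gives a $C$-Lipschitz selection $(g,A)$ of $\mathcal H$ on all of $\T$.

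The convex set $A_w^{-1}(\Gamma(w)-g(w))$ contains $B$ and has volume at most $1/c_0$. Hence it lies in $CB$. As $\Gamma(w)$ contains a ball of radius $\delta$, the eigenvalue bound follows. For $f$ as in the statement, $\bar f=(f+g)/2$ is a $C$-Lipschitz selection of $F$. For a small $c$, the selection $f_*+c(\bar f-f_*)$ is $2\gamma$-Lipschitz. Both it and $f_*$ therefore lie in $g+CAB$, which gives (\ref{eq:central}). \epf

Extend $g$ and $A$ linearly along the edges. The constants in Lemma~\ref{lem:ell} do not depend on the subdivision. We fix $c_*$ so that along each edge the ordered eigenvalues of $A$ vary by at most a factor of 2 and all exceed the length of the edge.

Call a node $w$ {\em viable} if some $\gamma$-Lipschitz selection of $F$ on $\T_w$ equals $X(w)$ at $w$. Call it {\em certified} if, in addition, some $2\gamma^2$-Lipschitz selection of $F^+$ on all of $\T$ equals $X(w)$ at $w$. The root is certified by $f_*$. The second condition involves branches that the evader has already passed. The next lemma shows that it can still be enforced.

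\begin{lemma}\label{lem:audit}
Suppose that the evader is at a certified node $x$ and knows $X(x)$. For any $y\succeq x$, with at most $C$ observations it can either escape, or reach $y$, learn $X(y)$, and find that $y$ is certified.
\end{lemma}

\pf Assume $y\ne x$. For $\mathcal S\subset\T_x$ with $|\mathcal S|\le N$, let $Q_{\mathcal S}$ be the set of values $f(y)$ of the $\gamma$-Lipschitz maps on $\T_x$ that have $f(x)=X(x)$ and select $F$ on $\mathcal S$. These sets are compact and convex. Their intersection $Q$ is nonempty because $x$ is viable. If $q\in Q$, apply the finiteness principle with the sets $\{X(x)\}$ at $x$ and $\{q\}$ at $y$. It shows that some $\gamma^2$-Lipschitz selection of $F$ on $\T_x$ takes these two values.

Put $\sigma=1/(2M_0)$. There are at most $C$ closed half-spaces whose intersection lies between $Q$ and $Q+\sigma(Q-Q)$. To see this, put $Q$ in John's position within its affine hull, take supporting half-spaces with normals in a fine net, and add at most $2d$ half-spaces to cut out the affine hull. Apply Helly's theorem to the $Q_{\mathcal S}$ and the complement of one of these half-spaces. It shows that the half-space contains the intersection of at most $d$ of the $Q_{\mathcal S}$. Hence there is a list of at most $C$ sets $\mathcal S$ with
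\begin{equation}\label{eq:list}
\textstyle\bigcap_{\mathcal S\text{ listed}}Q_{\mathcal S}\subset Q+\sigma(Q-Q).
\end{equation}

The evader moves toward $y$. It observes at $y$, and at $w\wedge y$ for every $w$ in a listed set. If one of these nodes is not viable, it escapes by Lemma~\ref{lem:finish}. Otherwise, define a map on $\T_x$ as follows. On the path from $x$ to $y$ it equals $X$. On branches leaving the path at an observed node it is the selection given by viability. On all other branches it is constant. This map is $\gamma$-Lipschitz and shows that $X(y)\in Q_{\mathcal S}$ for every listed $\mathcal S$.

By (\ref{eq:list}), $X(y)=f_1(y)+\sigma(f_2(y)-f_3(y))$, where the $f_i$ are $\gamma^2$-Lipschitz selections of $F$ on $\T_x$ with $f_i(x)=X(x)$. Extend all three outside $\T_x$ by the selection of $F^+$ that certifies $x$. By (\ref{eq:central}), $\sigma(f_2-f_3)\in AB$ at every node. Thus $f_1+\sigma(f_2-f_3)$ is a $2\gamma^2$-Lipschitz selection of $F^+$ on $\T$, and it certifies $y$. \epf

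\section{MOTION STRATEGIES}

We now construct the evader's strategy. A system of costates gives a potential that starts at $c\eps$ and is bounded above. The evader raises it in stages, each of which uses at most $C$ observations.

\subsection{Costates}

By (\ref{eq:infeasible}), the compact convex set of increment vectors $(f(w)-f(w^-))_w$ of selections of $F$ is disjoint from $\prod_w(1+\eps)\ell_wB$. Separation gives vectors $n_w$, with $\sum\ell_w|n_w|=1$, such that
\begin{equation}\label{eq:sep}
\textstyle\sum_w n_w\cdot(f(w)-f(w^-))>1+\eps
\end{equation}
for every selection $f$ of $F$. Set $n_{\rm root}=0$ and
\[
m_w=\textstyle\sum_{z:\,z^-=w}n_z-n_w,\qquad h_w=\max_{q\in F(w)}m_w\cdot q.
\]
For any map $f$, the left side of (\ref{eq:sep}) equals $-\sum m_w\cdot f(w)$. Hence $\sum h_w<-1-\eps$.

At each node $w$ we place two affine functionals of $f$, called {\em tests}. The edge test is
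\[
\frac{n_w\cdot(f(w)-f(w^-))}{\ell_w|n_w|}-1,
\]
and the node test is
\[
\frac{m_w\cdot f(w)-h_w}{h_w-m_w\cdot g(w)}.
\]
The {\em weight} of a test is its denominator. Tests of weight zero have zero numerator and are omitted, and the root has no edge test. We denote the tests by $\psi_\zeta$ and their weights by $\pi_\zeta$. A node test has weight at least $|A_wm_w|$, since $g(w)+A_wB\subset F(w)$. The node weights add up to $\sum h_w+\sum n_w\cdot(g(w)-g(w^-))\le C$. Therefore, for every map $f$,
\begin{equation}\label{eq:total}
1\le\textstyle\sum\pi_\zeta\le C,\qquad \sum\pi_\zeta\psi_\zeta(f)=-1-\sum h_w>\eps .
\end{equation}

For a non-root node $z$, let $\kappa_z$ be the normalized restriction of $\pi$ to the tests at nodes of $\T_z$, if there are any. For $w\in\T_z$, the coefficients of $f(w)$ cancel by the definition of $m_w$. Thus
\begin{equation}\label{eq:block}
\textstyle\int\psi(f)\,d\kappa_z\ \text{ depends on $f$ only through }f(z^-).
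\end{equation}

\subsection{Predictions}

For a symmetric positive definite $A$ and $\tau\ge0$, write
\[
S=(A+\tau I)^{-1},\qquad U=U(A,\tau)=AS=I-\tau S.
\]
These matrices commute, and $\|U\|,\|\tau S\|\le1$. When $A$ and $\tau$ vary,
\begin{equation}\label{eq:der}
S'=-S(A'+\tau'I)S,\quad U'=-\tau'US+\tau SA'S.
\end{equation}

We first replace $X$ by a map that stays near the ellipsoids. For a point $w$ of $\T$, possibly inside an edge, let $\tau(w)$ be its distance to the set of certified nodes. Put
\[
\tilde X(w)=g(w)+U(A_w,\tau(w))\,(X(w)-g(w)).
\]
Then $\tilde X=X$ at certified nodes. By (\ref{eq:central}) at the nearest certified node and the Lipschitz bounds, $X-g\in CAB+C\tau B$. So $|S(X-g)|\le C$. With (\ref{eq:der}), this shows that
\begin{equation}\label{eq:clip}
\tilde X\text{ is $C$-Lipschitz},\qquad |A^{-1}(\tilde X-g)|\le C.
\end{equation}
In particular $|\psi_\zeta(\tilde X)|\le C$ for all $\zeta$. If $w$ and $w^-$ are certified, then both tests at $w$ are nonpositive on $\tilde X$, because $X$ is 1-Lipschitz and $X(w)\in F(w)$.

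The {\em prediction} made at a node $z$ is
\[
f_z(w)=g(w)+U(A_w,t_w-t_z)^2\,(\tilde X(z)-g(z))
\]
for $w\succeq z$. Note that $f_z(z)=\tilde X(z)$. We also set $f_z(z^-)=\tilde X(z^-)$. To measure how predictions change, let
\[
J_w(\tau)=\operatorname{tr}\,\tau(A_w+\tau I)^{-1},\qquad R_z(\zeta)=J_w(t_w-t_z),
\]
where $\zeta$ is a test at $w\succeq z$. The function $J_w$ increases from $0$ and is at most $d$. Thus $R_z(\zeta)$ decreases by at most $d$ along the whole path to $w$, however long that path is. This is the reason the final bound does not depend on the deadline.

\begin{lemma}\label{lem:pred}
There is $M=M(d)\ge1$ such that $|\psi_\zeta(\tilde X)|\le M$ for all tests and, for every non-root node $z$ and every test $\zeta$ at a node $w\succeq z$,
\[
|\psi_\zeta(f_z)-\psi_\zeta(f_{z^-})|\le M\bigl(R_{z^-}(\zeta)-R_z(\zeta)+\mathbf 1_{w=z}\bigr).
\]
\end{lemma}

\pf For $s\in[t_{z^-},t_z]$, let $e(s)$ be the value of $\tilde X-g$ at time $s$ on the edge into $z$. Let $w\succeq z$ be any point, possibly inside an edge, and take $A=A_w$ and $\tau=t_w-s$. By (\ref{eq:clip}), $e(s)\in CAB+C\tau B$, so $|Se|\le C$. Since $\partial_\tau U=-US$,
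\begin{equation}\label{eq:int}
f_z(w)-f_{z^-}(w)=\int_{t_{z^-}}^{t_z}U^2h\,ds,\quad h=\dot e+2Se,
\end{equation}
and $|h|\le C$. Put $j=J_w'(\tau)=\operatorname{tr}(US)$, so that $\|US\|\le j$.

We have $|A^{-1}U^2h|=|USh|\le Cj$. The integral of $j$ over $s$ is $R_{z^-}(\zeta)-R_z(\zeta)$. As node tests have weight at least $|A_wm_w|$, the bound for them follows.

For the edge test at $z$, the two predictions agree at $z^-$ and differ by at most $C\ell_z$ at $z$, by (\ref{eq:int}). For later edge tests, differentiate $U^2h$ as $w$ moves along the edge, with $s$ fixed. By (\ref{eq:der}),
\begin{align*}
(U^2)'&=-2U(US)+(\tau S)A'(SU)+(US)A'(\tau S),\\
U^2h'&=-2U(US)(A'+I)(Se).
\end{align*}
Both have norm at most $Cj$. In terms of the eigenvalues $L_i$ of $A$, we have $j=\sum_iL_i/(L_i+\tau)^2$. By the choice of $c_*$, its value anywhere on the edge is at most $C$ times its value at the end of the edge. Averaging over the edge and integrating in $s$ completes the proof. \epf

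\subsection{One stage}

A {\em state} is a pair $(x,\mu)$, where the evader is at the certified node $x$ and knows $X(x)$, and $\mu$ is a convex combination of the $\kappa_z$ over children $z$ of $x$. Given $\lambda>0$, define
\[
\Phi=\textstyle\int\psi(\tilde X)\,d\mu,\qquad \Psi=\Phi-\lambda\int R_x\,d\mu .
\]
By (\ref{eq:block}) the evader can compute both. We have $\Phi-d\lambda\le\Psi\le\Phi\le M$.

\begin{lemma}\label{lem:stage}
Let $0<3M\beta\le\lambda\le M/4$ and $u=1/(4M\beta)$. From a state with $\Psi\ge2\lambda$, using at most $C$ observations, the evader can either escape or reach a new state, whose potential $\Psi^+$ satisfies
\[
\mathbb E\bigl[e^{-u(\Psi^+-\Psi)}\,\mathbf 1_{\text{no escape}}\bigr]\le e^{-\lambda/(10M)}.
\]
\end{lemma}

\pf We split $\mu$ into possible destinations. We then bias the choice of destination toward those with a large gain, although the gains are not known in advance.

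{\em Step 1: destinations.} For $y\succeq x$, let $\Sigma_y$ be the simplex whose vertices are the $\kappa_z$ for the children $z$ of $y$ and, if $y\ne x$, the normalized restriction of $\pi$ to the tests at $y$. Empty parts are omitted. Thus $\mu\in\Sigma_x$, and $\kappa_y\in\Sigma_y$ for $y\ne x$. For $\nu\in\Sigma_y$, let $\nu[y]$ be the mass of the tests at $y$, and define the affine functions
\begin{align*}
G_y(\nu)&=\nu[y]+\textstyle\int(R_x-R_y)\,d\nu,\\
V(\nu)&=\textstyle\int(\psi(f_x)-\lambda R_x)\,d\nu-\Psi .
\end{align*}
The evader knows these functions. We have $G_x(\mu)=0$, and $V(\mu)=0$ by (\ref{eq:block}).

Start from $(x,\mu)$. A pair $(y,\nu)$ is a {\em destination} if $G_y(\nu)\ge\beta$ or $|V(\nu)|=2M\beta$. Otherwise, write $\nu$ as a convex combination of the vertices of the polytope
\[
\{\nu'\in\Sigma_y:\ G_y(\nu')\le\beta,\ |V(\nu')|\le2M\beta\}.
\]
A vertex at which one of the added inequalities is tight gives a destination at $y$. Any other vertex is a vertex of $\Sigma_y$ with $G_y<\beta<1$. It is therefore $\kappa_z$ for a child $z$, and we continue from $(z,\kappa_z)$.

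This produces finitely many destinations $o=(y_o,\nu_o)$, with probabilities $P(o)$, such that $\sum P(o)\nu_o=\mu$ and $|V(\nu_o)|\le2M\beta$. For $z\succ x$, the destinations with $y_o\succeq z$ are those that descend from $(z,\kappa_z)$. Hence
\begin{equation}\label{eq:bary}
\textstyle\sum_{o:\,y_o\succeq z}P(o)\nu_o\ \text{ is a multiple of }\kappa_z .
\end{equation}

{\em Step 2: the gain as a telescoping sum.} The gain of $o$ is
\[
\xi_o=\textstyle\int(\psi(\tilde X)-\lambda R_x)\,d\nu_o-\Psi .
\]
Put $\Delta_x(o)=V(\nu_o)$ and, for $x\prec z\preceq y_o$,
\[
\Delta_z(o)=\textstyle\int(\psi(f_z)-\psi(f_{z^-}))\,d\nu_o .
\]
The maps $f_{y_o}$ and $\tilde X$ agree at $y_o$ and its parent. So (\ref{eq:block}) gives
\begin{equation}\label{eq:tele}
\xi_o=\textstyle\sum_{x\preceq z\preceq y_o}\Delta_z(o).
\end{equation}
The maps $f_z$ and $f_{z^-}$ agree at $z^-$. So (\ref{eq:block}) and (\ref{eq:bary}) give
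\begin{equation}\label{eq:zero}
\textstyle\sum_{o:\,y_o\succeq z}P(o)\Delta_z(o)=0 .
\end{equation}
This also holds for $z=x$, because $V(\mu)=0$.

For $x\prec z\preceq y_o$, let
\[
b_z(o)=\nu_o[z]+\textstyle\int(R_{z^-}-R_z)\,d\nu_o ,
\]
with one exception: if $G_{y_o}(\nu_o)>\beta$, set $b_{y_o}(o)=0$. In that case $\nu_o=\kappa_{y_o}$, so $\Delta_{y_o}(o)=0$, and $G_{y_o^-}(\nu_o)<\beta$. In all cases these numbers add up to at most $\beta$, and $|\Delta_z(o)|\le Mb_z(o)$ by Lemma~\ref{lem:pred}. Hence
\begin{equation}\label{eq:xi}
|\xi_o-V(\nu_o)|\le M\beta,\qquad |\xi_o|\le3M\beta .
\end{equation}
Choose $b_x(o)\ge\beta$ so that $\sum_{x\preceq z\preceq y_o}b_z(o)=2\beta$. Then $|\Delta_z(o)|\le2Mb_z(o)$ for every $z$, including $x$.

{\em Step 3: the motion.} The evader draws a node $z\succeq x$ with probability
\[
q(z)=\frac1{2\beta}\sum_{o:\,y_o\succeq z}P(o)b_z(o).
\]
If $z\ne x$, it travels to $z^-$ and then to $z$, each time by Lemma~\ref{lem:audit}. Unless it has escaped, it now knows $\tilde X=X$ at both nodes, and so it knows every $\Delta_z(o)$. Next it draws a destination $o$ with $y_o\succeq z$, with probability
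\[
\frac{P(o)}{2\beta q(z)}\Bigl(b_z(o)+\frac{\Delta_z(o)}{2M}\Bigr).
\]
These numbers are nonnegative, and they add up to 1 by (\ref{eq:zero}). If $y_o\neq z$, it travels to $y_o^-$ and then to $y_o$, again by Lemma~\ref{lem:audit}. Summing over $z$ and using (\ref{eq:tele}), we get
\begin{equation}\label{eq:tilt}
\Pr[\text{it arrives at $o$ without escaping}]\le P(o)(1+u\xi_o).
\end{equation}
Escapes only remove nonnegative terms from this sum.

{\em Step 4: the new potential.} Suppose it arrives at $o=(y,\nu)$ without escaping. Put $\alpha=\nu[y]$ and $G=G_y(\nu)\ge\alpha$. Either $y=x$ and $\alpha=0$, or $y^-$ and $y$ are certified and the tests at $y$ are nonpositive on $\tilde X$. Discarding those tests and using (\ref{eq:xi}), we find
\[
\int_{\text{not at }y}(\psi(\tilde X)-\lambda R_y)\,d\nu\ \ge\ \Psi+\xi_o+\lambda(G-\alpha)\ \ge\ \lambda .
\]
In particular $\alpha<1$. The new state is $y$ together with $\nu$ conditioned on the tests not at $y$. The integral above is $(1-\alpha)\Psi^+$. Thus $\Psi^+\ge\lambda$, and adding $\alpha\Psi^+\ge\alpha\lambda$ gives
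\[
\Psi^+\ge\Psi+\xi_o+\lambda G .
\]
By (\ref{eq:tilt}), it remains to show for each $o$ that
\[
(1+u\xi_o)e^{-u\xi_o}\cdot e^{-u\lambda G}\le e^{-\lambda/(10M)} .
\]
Both factors lie in $[0,1]$. If $G\ge\beta$, the second is at most $e^{-\lambda/(4M)}$. Otherwise $|V(\nu_o)|=2M\beta$, so $|u\xi_o|\ge1/4$ by (\ref{eq:xi}). The first factor is then at most $\frac54e^{-1/4}<e^{-1/40}\le e^{-\lambda/(10M)}$. \epf

\subsection{Proof of Theorem \ref{thm:main}}

The evader starts at the root, with $\mu$ equal to the normalized restriction of $\pi$ to the tests not at the root. The root's node test is nonpositive, so (\ref{eq:total}) gives $\Phi\ge\theta_0:=c\eps$.

The play is divided into phases. Phase $j=0,1,\dots$ starts with $\Phi\ge\theta_j:=2^j\theta_0$ and uses
\[
\lambda=\frac{\theta_j}{d+3},\quad \Lambda_j=\ln\frac{2^{j+2}}{\eta},\quad \beta=\frac{\lambda}{4M\Lambda_j}.
\]
Since $\theta_j\le M$ and $\Lambda_j>1$, these parameters are allowed in Lemma~\ref{lem:stage}. We have $u\lambda=\Lambda_j$, and initially $\Psi\ge3\lambda$. The evader repeats the stage of Lemma~\ref{lem:stage}. The phase succeeds as soon as the evader escapes or $\Phi\ge2\theta_j$. It fails if, before that, either $\Psi<2\lambda$ or
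\[
k_j=\lceil20(d+3)M\Lambda_j/\lambda\rceil
\]
stages are completed. After a failure the evader stops observing.

Let $\Psi_i$ be the potential after $i$ stages. Let $Z_i=\exp(-u\Psi_i+i\lambda/(10M))$, with $Z_i=0$ after an escape. Stopped at the end of the phase, this is a nonnegative supermartingale, and $Z_0\le e^{-3\Lambda_j}$. At a failure of the first kind, $Z_i\ge e^{-2\Lambda_j}$. At one of the second kind, $u\Psi_i<2(d+3)\Lambda_j$, so $Z_i\ge1$. Hence phase $j$ fails with probability at most $e^{-\Lambda_j}$, and these probabilities add up to less than $\eta$.

If no phase fails, the evader escapes, because $\Phi$ cannot exceed $M$. The total number of observations is at most
\[
C\sum_{j:\,\theta_j\le M}k_j\le\frac C\eps\sum_{j\ge0}2^{-j}\ln\frac{2^{j+2}}\eta\le\frac{C_d}\eps\ln\frac2\eta .
\]
\epf

\section{CHARACTERIZATION OF THE SOLUTION}

We now examine the roles of the margin, the failure probability and the number of pursuers. In both constructions the detection regions are disks in the plane and $v=1$. The evader is a DDR restricted to finitely many timed polygonal routes, which it can follow if its wheels are fast enough.

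\begin{theorem}\label{thm:lower}
For $0<\eps\le1/40$ and $0<\eta<1/2$, there is such a game, with one pursuer and margin $\eps$, in which an evader that escapes from every pursuer with probability at least $1-\eta$ needs
\[
k\ge\frac1{40\eps}\ln\frac1{2\eta}-1
\]
observations.
\end{theorem}

\pf Take $n$ large, then $\delta>0$ small, then $r_d$ large. Put $L=2n(4/5+2\eps)$. Both players start at the origin. The evader waits there until an integer time $j\in\{1,\dots,2n\}$ of its choice. Within time $\delta$ it then turns and moves along a segment to one of the following points, where it stops:
\[
\begin{array}{ll}
(0,\ r_d+3/5-\delta)&\text{if $j$ is odd},\\
(0,\ -r_d+\delta)&\text{if $j$ is even},\\
(r_d+L,\ 0)&\text{as a second option if $j=2n$}.
\end{array}
\]
The deadline is $2n+\delta$.

A pursuer of speed $1+\eps$ that holds the evader must have ordinate at least $3/5-3\delta$ at odd times and at most $3\delta$ at even times. It must also have abscissa at least $L-2\delta$ at time $2n$. Its path up to that time has length at least
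\[
\sqrt{(L-2\delta)^2+4n^2(3/5-6\delta)^2}.
\]
For small $\delta$ this exceeds $2n(1+\eps)$, since $(4/5+2\eps)^2+9/25>(1+\eps)^2$. So the game has margin $\eps$.

Consider the following random pursuer. Independently in each interval $(2i-2,2i]$, with probability $20\eps$ it moves {\em straight}, with velocity $(1,0)$. Otherwise it {\em zigzags}, using the velocities $(4/5,3/5)$ and $(4/5,-3/5)$ for one time unit each. It stops when the evader departs. For large $r_d$, it covers the whole route of a vertical departure made in a zigzag interval. It covers the horizontal departure if at least $10n\eps$ intervals are straight. For large $n$, the latter fails with probability at most $\eta$.

Call an interval {\em used} if the evader departs in it, or observes in it before departing. At most $k+1$ intervals are used. Whether interval $i$ is used is determined by the evader's random choices and the pursuer's choices in earlier intervals. Hence the product of $\mathbf 1_{\rm zigzag}/(1-20\eps)$ over the used intervals has mean 1. It follows that all used intervals are zigzags with probability at least $(1-20\eps)^{k+1}\ge e^{-40\eps(k+1)}$. The evader therefore fails with probability at least $e^{-40\eps(k+1)}-\eta$. This must be at most $\eta$, which gives the bound. \epf

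For small $\eps$ and $\eta$, Theorems \ref{thm:main} and \ref{thm:lower} show that the worst-case number of observations in the plane is $\Theta(\eps^{-1}\log(1/\eta))$. The same holds for every fixed $d\ge2$, by taking cylinders over the disks. Letting $\eta\to0$ shows that no uniform bound exists for deterministic evaders. Letting $\eps\to0$ shows that none exists without a margin.

With two pursuers, the evader must be outside both disks at the same time. The detection condition is no longer convex, and no margin is enough.

\begin{theorem}\label{thm:two}
For every integer $k\ge0$, every $s\ge1$ and every $\eta>0$, there is such a game with two pursuers in which 1) an evader that observes at will escapes surely from pursuers of speed $s$, and 2) there are randomized pursuers of speed 1 from which every evader with $k$ observations escapes with probability at most $\eta$. Here an observation reveals both positions.
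\end{theorem}

\pf Let $m=k+1$. Take $\rho\le1/2$ so small that $s\sum_{j\ge1}\rho^j\le1/4$ and $10ms\rho\le\eta$. Put $t_0=0$, $t_j=\rho+\dots+\rho^j$, $\delta=\rho^{m+1}$ and $r_d=1/\delta$. The pursuers start at $\pm(1,0)$.

Let $a_0=0$. At each time $t_j$, $1\le j\le m$, the evader chooses $a_j\in(\delta/4)\mathbb Z$ with $|a_j-a_{j-1}|\le4s\rho^j$. Its routes branch according to these choices and stay in the unit disk until $t_m$. It then chooses a sign and, within time $\delta/(4s)$, moves along a segment to $\pm(r_d+\delta)\mathbf n$, where $\mathbf n=(-a_m,1)/\sqrt{1+a_m^2}$. The deadline is $t_m+\delta/(4s)$.

1) Until $t_m$, the vector $p_1-p_2$ stays within $1/2$ of $(2,0)$, so its slope changes at rate at most $3s$. The evader can therefore take $a_j$ to be the grid point nearest to that slope at time $t_j$. Then $|\mathbf n\cdot(p_1-p_2)|<\delta/2$ at time $t_m$. It picks the sign so that $\pm\mathbf n\cdot p_1\le0$. At the deadline $\pm\mathbf n\cdot p_i<\delta$ for both pursuers, so it has escaped.

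2) Let $p_1=-p_2=(1,\alpha(t))$. On each interval $(t_{j-1},t_j]$ the velocity $\dot\alpha$ is constant, independent and uniform in $[-1,1]$. After $t_m$ it is zero. Both disks always contain the unit disk. If $|\alpha(t_m)-a_m|\ge3\delta$, then $|\mathbf n\cdot p_1|\ge2\delta$. For either sign, the squared distance from the final point to one of the pursuers is then at most
\[
(r_d+\delta)^2-4\delta(r_d+\delta)+2\le r_d^2,
\]
so that pursuer covers the whole final segment. An escape thus requires $|\alpha(t_m)-a_m|<3\delta$. Summing the possible later changes of $\alpha$ and $a_j$, it requires
\begin{equation}\label{eq:track}
|\alpha(t_j)-a_j|\le10s\rho^{j+1}\quad\text{for each }1\le j\le m .
\end{equation}
Fix $j$, and condition on the evader's random choices and on the velocities before $t_{j-1}$. This determines whether the evader observes in $(t_{j-1},t_j]$ and, if it does not, the value of $a_j$. In that case inequality $j$ of (\ref{eq:track}) holds with probability at most $10s\rho$. Some interval contains no observation, so the probability of escape is at most $10ms\rho\le\eta$. \epf

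\section{CONCLUSIONS}

We studied how often a robot must locate an omnidirectional pursuer in order to leave its convex detection region by a deadline. With a speed margin $\eps$, private randomization and exact passive observations, $O(\eps^{-1}\log(2/\eta))$ observations give an escape probability of at least $1-\eta$, for every vehicle and environment in a fixed dimension. This order is optimal in the worst case, and the uniform bound fails against two cooperating pursuers. Our finite tree comes from a compactness argument, so we do not bound the cost of computing the strategy, and we have not estimated $C_d$. It remains open whether similar bounds hold when the pursuer notices the observations, or when the pursuer is itself nonholonomic.

\end{document}
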